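\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Smoothed complexity of the alternating algorithm for the bipartite quadratic assignment problem and related bilinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating algorithm is a basic heuristic for bilinear programs, and it needs exponential time in the worst case. We prove that its smoothed complexity on the \emph{bipartite quadratic assignment problem} (BQAP) is polynomial, simultaneously for all starting solutions. Earlier bounds were exponential in the number of choices per row. The theorem holds for bilinear programs over the bases of any two partition, graphic or cographic matroids. We also show that two natural extensions are false. The alternating algorithm for the \emph{bilinear assignment problem} has smoothed complexity $2^{n^{\Omega(1)}}$, and so does local search for BQAP with the optimized swap neighborhood, under every pivot rule.
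\medskip

\noindent\emph{Keywords:} Quadratic assignment, bilinear programs, local search, smoothed analysis, matroids.
\end{abstract}

\section{Introduction}

Let $E_1,E_2$ be disjoint finite sets, $\xx\subseteq\{0,1\}^{E_1}$ and $\yy\subseteq\{0,1\}^{E_2}$. Given a matrix $Q=(q_{ab})$ indexed by $E_1\times E_2$ and vectors $c,d$, the \emph{0-1 bilinear program} is to
\begin{align*}
\text{Minimize}\qquad & f(x,y)=x^TQy+c^Tx+d^Ty\\
\text{subject to}\qquad & x\in\xx,\quad y\in\yy .
\end{align*}
In the \emph{bipartite quadratic assignment problem} (BQAP)~\cite{PW,CP}, $x$ is a 0-1 matrix with a single 1 in each row and $y$ is a 0-1 matrix with a single 1 in each column. Both matrices are $m\times n$ in the variant BQAP1, and they are $m\times m$ and $n\times n$ in the variant BQAP2. In the \emph{bilinear assignment problem} (BAP)~\cite{CSPB}, both are permutation matrices.

The \emph{alternating algorithm} replaces $x$ by the best choice for the current $y$, then $y$ by the best choice for the current $x$, and so on until neither can be improved. It may begin with either side. A replacement that changes the solution is called a \emph{step}. The method is Konno's mountain climbing procedure~\cite{Konno}, and it is a component of successful heuristics for BQAP~\cite{PW}, for BAP~\cite{SCPB} and for finding submatrices of large average~\cite{LAS}. For BQAP it is local search with the \emph{concurrent swap} neighborhood. A larger neighborhood consists of the \emph{optimized swaps}, which change one row of $x$ and then optimize $y$, or change one column of $y$ and then optimize $x$. \'Custi\'c and Punnen~\cite{CP} studied the quality of the solutions obtained from these neighborhoods, and showed that each can be searched in polynomial time despite its exponential size. This leaves the question of how many searches are needed to reach a local optimum.

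In the worst case exponentially many are needed (see Section~\ref{sec:tools}), so we turn to smoothed analysis~\cite{ST}. An instance is \emph{$\phi$-smooth} if the entries of $Q,c,d$ are independent random variables with values in $[-1,1]$ and densities at most $\phi$. As is customary for local search, the starting solution is the worst one for the instance that has been drawn.

Most earlier work concerns Boolean variables. For single flips in Max-Cut, quasi-polynomial bounds were proved in~\cite{ER,CGVYZ}, and a polynomial bound for complete graphs in~\cite{ABPW}. Chen et al.~\cite{CGVY} gave a quasi-polynomial bound for double flips when every pair of variables has a perturbed coefficient. Variables with $k$ values have been studied as network coordination games. Boodaghians, Kulkarni and Mehta~\cite{BKM} obtained the bound $(nk\phi)^{O(k)}$ for $n$ players on a complete graph, and a quasi-polynomial bound on other graphs when $k$ is fixed. The bound of Giannakopoulos, Grosz and Melissourgos~\cite{GGM} has a factor $k^{4\Delta+6}$, where $\Delta$ is the maximum degree. BQAP with $m=n$ is such a game on $K_{n,n}$ with $k=\Delta=n$, where these bounds are no better than the trivial exponential one. On the negative side, Michel and Scott~\cite{MS} showed that triple flips on sparse graphs admit improving sequences of length $2^{\Omega(\sqrt n)}$ after perturbation.

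We prove that the alternating algorithm takes at most $\phi(m+n)^{O(1)}$ steps in expectation on $\phi$-smooth instances of BQAP1 and BQAP2. This is a special case of Theorem~\ref{thm:main}, which covers a class of matroid constraints that includes cardinality constraints and spanning trees. Theorem~\ref{thm:lower} shows that the corresponding statements for BAP and for optimized swaps fail, even though every coefficient is perturbed.

The usual approach~\cite{ER,ABPW,BKM} takes a union bound over sequences of moves, and therefore needs sequences whose rank is comparable to their length. The sequences used here can be far longer than their rank. We show that a sequence can be reconstructed from a label and a list of small real numbers, both of size proportional to the rank. The main difficulty is that the variables that do not move can produce linear terms tuned to exponential precision. We deal with it by moving these terms to a vertex of a polyhedron and using the tight constraints, which form a forest, as a coordinate system. Reconstruction from a short witness was used for a different problem in smoothed analysis by Moitra and O'Donnell~\cite{MO}.

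Throughout, $N=|E_1|+|E_2|$, and $E_1,E_2$ are called the two \emph{sides}. The unit vector of an element $a$ is $\mathbf e_a$, the matrix $uv^T$ is written $u\otimes v$, and $|v|$ is the Euclidean norm. We denote by $T$ the largest number of steps of the alternating algorithm over all starting solutions.

\section{Smoothed complexity of the alternating algorithm}

Call a matroid \emph{tame} if, for every set $S$ of $s\geq1$ elements, it has at most $(2s)^{2s}$ different minors with ground set $S$. Graphic matroids are tame, because a minor is specified by the ends of its $s$ edges among $2s$ vertices. Cographic matroids are tame by duality. Partition matroids, that is, direct sums of uniform matroids, are tame because a minor is specified by its rank in each block, which leaves at most $2^s$ choices.

In this section $\xx$ and $\yy$ are the sets of incidence vectors of bases of two tame matroids. We assume that both have positive rank, since otherwise $T\leq1$. Only the randomness of $Q$ will be used.

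\subsection{Exchanges and patterns}

At a solution $(x,y)$, the \emph{price} of $a\in E_1$ is $c_a+(Qy)_a$ and the price of $a\in E_2$ is $d_a+(Q^Tx)_a$. With probability one, no two elements of a side have equal prices at any solution. An \emph{exchange} $(a,b)$ replaces $a$ by $b$ in one of the two current bases so that the result is again a basis. Its \emph{gain}, the decrease in $f$, is the price of $a$ minus the price of $b$. It is \emph{improving} if the gain is positive.

A basis of a matroid has minimum price if and only if it admits no improving exchange. Hence, after fixing an order of the pairs $(a,b)$, we can carry out the alternating algorithm by the following rule.
\begin{quote}
(R) Perform the first improving exchange on the side of the previous exchange. If there is none, perform the first improving exchange on the other side.
\end{quote}
A step consists of at most $N^2$ exchanges, since each of them decreases the sum of the positions of the basis elements in the price order.

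A \emph{window} is a set of consecutive steps of a run. An element is \emph{active} if it takes part in an exchange of the window. Let $S$ be the set of active elements, $S_i=S\cap E_i$ and $s=|S|$. On each side, the bases that agree with the current one outside $S$ restrict to the bases of a minor with ground set $S_i$. These two minors determine which exchanges within $S$ are possible.

A \emph{pattern} consists of a set $S$, minors of the two matroids with ground sets $S_1$ and $S_2$, bases $x^0,y^0$ of these minors, and a sequence of $L\geq1$ exchanges starting from $(x^0,y^0)$. Thus every window has a pattern. Let $(x,y)\in\{0,1\}^S$ be a solution visited by a pattern, let $a\neq b$ be elements of $S$ on the same side, and put $u=\mathbf e_a-\mathbf e_b$. The \emph{comparison vector} of $(a,b)$ at $(x,y)$ is
\[
p=\begin{cases}
\bigl(u,\ u\otimes(y-y^0)\bigr) & \text{if } a,b\in S_1,\\
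\bigl(u,\ (x-x^0)\otimes u\bigr) & \text{if } a,b\in S_2.
\end{cases}
\]
It lies in $\R^S\times\R^{S_1\times S_2}$, and we call $u$ its \emph{linear part}. For $h\in\R^S$ define a linear function on this space by
\[
\val_h(u,Z)=u^Th+\sum_{a\in S_1}\sum_{b\in S_2}Z_{ab}\,q_{ab}.
\]
If $h$ lists the prices at the beginning of a window, then $\val_h(p)$ is the price of $a$ minus the price of $b$ at $(x,y)$.

Let $p_1,\ldots,p_L$ be the comparison vectors of the exchanges of a pattern, let $W$ be their span, and let $U$ be the span of their linear parts. The \emph{excess} of the pattern is $k=\dim W-\dim U$. Put
\[
\Lambda=64^{\lceil\log_{12/11}N\rceil}\leq 64N^{48}.
\]
A pattern is \emph{rich} if $L\leq N^2\Lambda$ and $k\geq s/4$. As in~\cite{ER,ABPW}, we first pass to a window in which many elements recur.

\begin{lemma}\label{lem:rich}
Every window of $\Lambda$ steps contains a window whose pattern is rich.
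\end{lemma}
\begin{proof}
Divide the window into 64 parts of equal length. If some part has fewer than $11/12$ times as many active elements as the window, pass to that part and repeat. A single step has at least two active elements, so by the choice of $\Lambda$ this process stops before reaching a single step. We obtain a window with $s$ active elements, each of whose 64 parts misses at most $s/12$ of them.

Call an element \emph{frequent} if it is active in at least 32 parts. At most $s/6$ active elements are not frequent. Hence one side, say $S_1$, has at least $5s/12$ frequent elements.

After a step that changes $x$, the objective value is $\min_{x'}f(x',y)$. The value decreases strictly in every step, so no two such steps have the same $y$. Their vectors $y$ agree outside $S$, and hence differ on $S_2$. An affine space of dimension $D$ contains at most $2^D$ 0-1 vectors. Therefore, for a frequent $a\in S_1$, the vectors $(1,y-y^0)$ taken at the exchanges involving $a$ span a space of dimension at least 6.

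Choose a maximal linearly independent set $B$ among the $p_i$ that belong to side $S_1$. The linear map that sends $(u,Z)$ to $u_a$ followed by row $a$ of $Z$ sends such a $p_i$ to $\pm(1,y-y^0)$ if its exchange involves $a$, and to zero otherwise. So every frequent $a\in S_1$ is involved in at least 6 members of $B$. Each member involves two elements, which gives $\dim W\geq|B|\geq 5s/4$. Since $\dim U\leq s$, the pattern is rich.
\end{proof}

\subsection{Patterns with small total gain}

A pattern is \emph{$\epsilon$-slow} for $Q$ if there is some $h\in\R^S$ such that the following hold when gains are computed by $\val_h$: all its exchanges are improving, each exchange after the first is the one that (R) selects among the exchanges within $S$, and the total gain is at most $\epsilon$. If $f$ decreases by at most $\epsilon$ during a window, then the pattern of the window is $\epsilon$-slow.

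We use the following standard fact (see~\cite[Lemma~3.1]{BKM}, where it is attributed to R\"oglin). If $A$ is a linear map from the entries of $Q$ onto $\R^k$ with integer coefficients, then
\begin{equation}\label{eq:density}
\Pr[A(Q)\in V]\leq\phi^k\vol(V)\qquad\text{for every measurable } V\subseteq\R^k.
\end{equation}
Indeed, choose a nonsingular $k\times k$ submatrix of $A$, condition on the other entries of $Q$, and note that the determinant has absolute value at least 1.

\begin{lemma}\label{lem:slow}
There is an absolute constant $C_1$ such that, for every $\epsilon>0$, the probability that some rich pattern is $\epsilon$-slow for $Q$ is at most $2N^{C_1}\phi\epsilon$.
\end{lemma}
\begin{proof}
Consider a rich pattern of excess $k$ that is $\epsilon$-slow for $Q$, with a vector $h$ as in the definition. We will describe it by a label and a point of $[0,\epsilon]^k$.

\medskip\noindent\emph{Moving to a vertex.}
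Let $\Tt$ be the set of all comparison vectors, at solutions visited by the pattern, that lie in $W$. They need not correspond to exchanges, and $\Tt=-\Tt$. Consider the polyhedron
\[
\mathcal P=\{h'\in h+U\colon \val_{h'}(p)\geq0 \text{ for all } p\in\Tt \text{ with } \val_h(p)\geq0\}.
\]
It contains $h$. It contains no line, because $p_1,\ldots,p_L$ occur among the constraints and their linear parts span $U$. The affine function $h'\mapsto\sum_i\val_{h'}(p_i)$ is nonnegative on $\mathcal P$, so it attains its minimum at a vertex $h^*$. Consequently
\begin{equation}\label{eq:small}
0\leq\val_{h^*}(p_i)\leq\epsilon\qquad(i=1,\ldots,L).
\end{equation}
Let $p\in\Tt$ have linear part $\mathbf e_a-\mathbf e_b$. Applying the definition of $\mathcal P$ to $p$ and $-p$ gives
\begin{equation}\label{eq:sign}
\operatorname{sign}\val_h(p)=\begin{cases}
\operatorname{sign}\val_{h^*}(p) & \text{if } \val_{h^*}(p)\neq0,\\
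\operatorname{sign}\bigl((h-h^*)_a-(h-h^*)_b\bigr) & \text{otherwise.}
\end{cases}
\end{equation}
Since $h^*$ is a vertex, there are vectors $t_e\in\Tt$, $e\in F$, such that $\val_{h^*}(t_e)=0$ and their linear parts $u_e$ form a basis of $U$. Each $u_e$ is a difference of two unit vectors. We may therefore regard $F$ as a forest of directed edges on $S$, consisting of a forest $F_1$ on $S_1$ and a forest $F_2$ on $S_2$.

\medskip\noindent\emph{Coordinates given by the forest.}
For every visited solution, $x-x^0$ and $y-y^0$ lie in $U$. Hence every $p\in W$ has a unique expression
\[
p=\Bigl(\sum_{e\in F}p[e]\,u_e,\ \sum_{e\in F_1}\sum_{e'\in F_2}p[e,e']\,u_e\otimes u_{e'}\Bigr).
\]
The coefficient of $u_e$ in a vector of $U$ is, up to sign, the sum of its entries over one of the two components created by deleting $e$ from its tree. So the coordinates of every $p\in\Tt$ are integers in $[-N,N]$. Moreover, the matrix part of $t_e$ has $u_e$ as one of its two factors. It follows that
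\begin{equation}\label{eq:sparse}
\text{among the vectors } t_g,\ g\in F, \text{ only } t_e \text{ and } t_{e'} \text{ can have a nonzero coordinate } [e,e'].
\end{equation}

For $p\in W$ let $R(p)=p-\sum_{e\in F}p[e]\,t_e$. The map $R$ is a projection of $W$ onto the subspace $W_0$ of vectors with linear part zero, and $\dim W_0=k$. We have
\begin{equation}\label{eq:R}
\val_{h^*}(p)=\val_{h^*}(R(p))=\val_0(R(p))\qquad(p\in W).
\end{equation}
Choose a set $J\subseteq F_1\times F_2$ of $k$ coordinates that determine the elements of $W_0$, and let $\pi(p)\in\R^J$ list these coordinates of $R(p)$. By \eqref{eq:sparse},
\begin{equation}\label{eq:pi}
\pi(p)_{e,e'}=p[e,e']-p[e]\,t_e[e,e']-p[e']\,t_{e'}[e,e']\qquad((e,e')\in J).
\end{equation}
Thus $\pi$ can be evaluated from $F$, $J$ and $2k$ integers, without knowing the vectors $t_e$ in full.

\medskip\noindent\emph{The label.}
Let $W_{<i}$ be the span of $p_1,\ldots,p_{i-1}$. Call $i$ \emph{new} if $p_i\notin W_{<i}$. There are $\dim W\leq s+k$ new indices, and the index 1 is among them. Call $i$ \emph{measured} if $\pi(p_i)\notin\pi(W_{<i})$. There are exactly $k$ measured indices $i_1<\cdots<i_k$. Put
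\[
v=\bigl(\val_{h^*}(p_{i_1}),\ldots,\val_{h^*}(p_{i_k})\bigr),
\]
which lies in $[0,\epsilon]^k$ by \eqref{eq:small}. The \emph{label} consists of
\begin{itemize}
\item the set $S$, the two minors, the bases $x^0,y^0$ and the length $L$;
\item the new indices and their exchanges;
\item the forest $F$, the set $J$ and the $2k$ integers $t_e[e,e']$, $t_{e'}[e,e']$ in \eqref{eq:pi};
\item the ordering, with ties, of the entries of $h-h^*$.
\end{itemize}
By tameness there are at most $(2s)^{2s}$ choices for the pair of minors once $S$ is given. The rest of the label is a list of $O(s+k)$ integers bounded by a fixed power of $N$. Since $s\leq4k$, there are at most $N^{C_1k}$ labels with a given $k$, for an absolute constant $C_1$.

\medskip\noindent\emph{Reconstruction.}
We claim that the label and $v$ determine the pattern, with no further knowledge of $Q$. Suppose that the first $i-1$ exchanges have been recovered. They determine the current solution, the space $W_{<i}$ and the measured indices below $i$. If $i$ is new, exchange $i$ is given by the label. Suppose that it is not.

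List the exchanges available at the current solution whose comparison vector $p$ lies in $W_{<i}$. Each such $p$ belongs to $\Tt$. Write $\pi(p)=\sum_{j\colon i_j<i}\lambda_j\pi(p_{i_j})$. By the choice of $J$ we have $R(p)=\sum_j\lambda_jR(p_{i_j})$, so \eqref{eq:R} gives $\val_{h^*}(p)=\sum_j\lambda_jv_j$. By \eqref{eq:sign} we can now decide which of the listed exchanges are improving for $h$. Exchange $i$ is on the list because $i$ is not new, and (R) prefers it to every other improving exchange within $S$. Hence it is the exchange that (R) selects from the list. This proves the claim.

\medskip\noindent\emph{The probability.}
Fix a label. For a pattern $\Pi$, let $\mathcal E_\Pi$ be the set of matrices $Q$ for which $\Pi$ is rich and $\epsilon$-slow and can receive this label by some choices in the construction above. The label and $\Pi$ determine the vectors $t_e$, since $t_e$ is the only element of $W$ with linear part $u_e$ and $\pi(t_e)=0$. They therefore determine the map
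\[
A_\Pi(Q)=\bigl(\val_0(R(p_{i_1})),\ldots,\val_0(R(p_{i_k}))\bigr).
\]
The $R(p_{i_j})$ are linearly independent integer vectors with linear part zero, so \eqref{eq:density} applies to $A_\Pi$. By \eqref{eq:R}, $v=A_\Pi(Q)$ for $Q\in\mathcal E_\Pi$.

The sets $V_\Pi=A_\Pi(\mathcal E_\Pi)$ lie in $[0,\epsilon]^k$, and the claim says that they are pairwise disjoint. All these sets are measurable, being linear images of sets defined by finite Boolean combinations of linear inequalities in $(Q,h,h^*)$. Hence
\[
\sum_\Pi\Pr[Q\in\mathcal E_\Pi]\leq\sum_\Pi\Pr[A_\Pi(Q)\in V_\Pi]\leq\phi^k\sum_\Pi\vol(V_\Pi)\leq(\phi\epsilon)^k .
\]
Summing over all labels gives $\sum_{k\geq1}(N^{C_1}\phi\epsilon)^k$. This proves the lemma when $N^{C_1}\phi\epsilon\leq1/2$, and otherwise there is nothing to prove.
\end{proof}

\subsection{The number of steps}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that $\E[T]\leq\phi N^C$ for every $\phi$-smooth bilinear program over the bases of two tame matroids.
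\end{theorem}
\begin{proof}
We have $|f|\leq N^2$. If $T\geq j\Lambda$, then some run has a window of $\Lambda$ steps in which $f$ decreases by at most $2N^2/j$. By Lemma~\ref{lem:rich} some rich pattern is then $(2N^2/j)$-slow, and Lemma~\ref{lem:slow} gives
\[
\Pr[T\geq j\Lambda]\leq 4N^{C_1+2}\phi/j.
\]
No solution is visited twice, so $T<2^N$. Therefore
\[
\E[T]\leq\Lambda\Bigl(1+\sum_{j=1}^{2^N}\Pr[T\geq j\Lambda]\Bigr)\leq\Lambda\bigl(1+4(N+1)N^{C_1+2}\phi\bigr).
\]
The theorem follows, since $\phi\geq1/2$ and $\Lambda\leq64N^{48}$.
\end{proof}

A local optimum reached by the alternating algorithm can be worse than the average of all solutions~\cite{CP}. Theorem~\ref{thm:main} allows the start to depend on the costs, so this defect can be removed without losing the time bound.

\begin{corollary}
On $\phi$-smooth instances of BQAP1 and BQAP2 we have $\E[T]\leq\phi(m+n)^{O(1)}$. With $\phi(m+n)^{O(1)}$ expected arithmetic operations, one can find a solution that is locally optimal for the concurrent swap neighborhood, is no worse than the average, and is no worse than at least a fraction $1/(mn)$ of all solutions.
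\end{corollary}
\begin{proof}
The feasible $x$ are the bases of a partition matroid whose blocks are the rows. The same holds for $y$ and the columns, so Theorem~\ref{thm:main} applies. By~\cite{CP}, a solution no worse than the average can be found in $O(m^2n^2)$ time, and at least a fraction $1/(mn)$ of all solutions are no better than the average. Start the alternating algorithm from such a solution.
\end{proof}

For two uniform matroids, Theorem~\ref{thm:main} bounds the alternating search of~\cite{LAS} for a submatrix of given size and large average. The exponent given by the proof is several hundred, and we have not tried to reduce it. We do not know whether the theorem holds for all matroids, or for single exchanges under an arbitrary pivot rule.

\section{Lower bounds for larger neighborhoods}

We now show that a worst-case instance can be hidden, at an exponentially small scale, in the noise of a smoothed instance. Michel and Scott~\cite{MS} used random subset sums to tune linear terms. Here one move can change many variables together, and this allows the quadratic terms to be tuned as well.

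\subsection{A hard function and random signed sums}\label{sec:tools}

A function of $(\xi,\eta)$ is \emph{biaffine} if it is affine in each of the two vectors. A \emph{flip} changes one Boolean variable.

\begin{lemma}[Michel and Scott]\label{lem:hard}
For $r=4k+2$ there are a biaffine function $H$ on $\{0,1\}^r\times\{0,1\}^r$, with integer coefficients of absolute value $2^{O(r)}$, and a starting point with the following properties. Every flip changes the value of $H$, and every sequence of flips that decrease $H$, leading from the starting point to a local minimum, has length $\Omega(3^k)$.
\end{lemma}
\begin{proof}
Let $H$ be minus the cut weight in the graph $G_k$ of~\cite[Section~2]{MS}. The bound on the length is~\cite[Theorem~2.1]{MS}. For the other properties we recall the graph. It has an edge $v_{0,1}v_{0,8}$ of weight 7 and, for $1\leq i\leq k$, a path $v_{i,1}\cdots v_{i,8}$ with weights $8^i\cdot(7,5,5,3,3,1,1)$. The vertex $v_{i-1,1}$ is joined to $v_{i,2},v_{i,4},v_{i,6}$ with weights $8^i\cdot(1,-1,1)$, and $v_{i-1,8}$ is joined to $v_{i,3},v_{i,5},v_{i,7}$ with weights $1,-1,1$. Finally, there is a path $v_{k,1}w_1w_2$ with weights $8^{k+1}\cdot(1,2)$.

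The parity of the second index extends to a bipartition with $r$ vertices on each side, so $H$ is biaffine. At no vertex does a signed sum of the incident weights vanish, so every flip changes $H$.
\end{proof}

A step of the alternating algorithm on $H$ is a sequence of at most $r$ decreasing flips. Thus the algorithm takes $2^{\Omega(r)}$ steps. Allowing only two positions in each row of $x$ and each column of $y$ gives the same worst-case bound for BQAP.

The next lemma is a multidimensional random subset sum estimate, of the kind found in~\cite{Lueker,Becchetti}. We prove the form that we need.

\begin{lemma}\label{lem:sum}
Let $\omega_1,\ldots,\omega_P$ be independent standard Gaussian vectors in $\R^D$, where $D\leq P^{1/10}$, and let $b\in\R^D$ satisfy $|b|\leq P^{7/10}$. With probability $1-O(P^{-1/10})$ there is $z\in\{\pm1\}^P$ such that $\|\sum_pz_p\omega_p-b\|_\infty\leq2^{-\sqrt P}$.
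\end{lemma}
\begin{proof}
For $p\leq t=\lfloor\sqrt{\pi/2}\,|b|\rfloor$ let $z_p$ be the sign of $b^T\omega_p$. Then $z_p\omega_p$ has mean $\sqrt{2/\pi}\,b/|b|$, so $b'=b-\sum_{p\leq t}z_p\omega_p$ satisfies $\E|b'|^2\leq1+tD=O(P^{4/5})$. With probability $1-O(P^{-1/10})$ we have $|b'|^2\leq P^{9/10}$. Fix such a $b'$.

For large $P$ there remain $\ell=P-t\geq P/2$ vectors. Let $Z$ count their sign choices whose sum lies in the cube $K$ with center $b'$ and radius $2^{-\sqrt P}$. Put $\mu=\vol(K)(2\pi\ell)^{-D/2}$. Then $\E Z=(1-O(P^{-1/10}))2^\ell\mu$ and $2^\ell\mu\geq2^{P/3}$.

Two sign vectors with inner product $\theta\ell$, where $|\theta|<1$, are both counted with probability at most $\mu^2(1-\theta^2)^{-D/2}$. Here $1-\theta^2\geq1/\ell$. By Hoeffding's inequality, at most a fraction $2e^{-\sqrt\ell/2}$ of the pairs have $|\theta|>\ell^{-1/4}$. Hence
\[
\E Z^2\leq2\E Z+4^\ell\mu^2\Bigl((1-\ell^{-1/2})^{-D/2}+2e^{-\sqrt\ell/2}\ell^{D/2}\Bigr)=(1+O(P^{-1/10}))\,4^\ell\mu^2 .
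\]
The lemma follows from $\Pr[Z>0]\geq(\E Z)^2/\E Z^2$.
\end{proof}

\subsection{Bilinear assignment and optimized swaps}

As in Theorem~\ref{thm:main}, the starting solutions below may depend on the instance drawn.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that, for infinitely many $n$, there are $O(n^3)$-smooth instances of BAP and of BQAP, with $x$ and $y$ of size $n\times n$, for which the following hold with probability $1-o(1)$.
\begin{itemize}
\item[\textup{(a)}] For BAP, the alternating algorithm takes at least $2^{n^\gamma}$ steps from some starting solution.
\item[\textup{(b)}] For BQAP, there is a starting solution from which every sequence of improving optimized swaps that reaches a local optimum has length at least $2^{n^\gamma}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $H$ from Lemma~\ref{lem:hard}. For (a) put $\rho=r$ and $\widetilde H=H$. For (b) put $\rho=2r$ and
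\[
\widetilde H(\xi,\eta)=H\bigl((\xi_1,\ldots,\xi_r),(\eta_{r+1},\ldots,\eta_{2r})\bigr).
\]
In both cases $\widetilde H$ is biaffine on $\{0,1\}^\rho\times\{0,1\}^\rho$. Let $P=\rho^{20}$. Take disjoint sets $I_1,\ldots,I_\rho$ of size $P$ and $I_0$ of size $P^4$. Their members are called \emph{switches}.

\medskip\noindent\emph{The instances.}
The matrices $x$ and $y$ are assembled from bits and segments, which occupy disjoint positions. In (a), a \emph{bit} is a $2\times2$ diagonal block, and its two states are the two permutations of the block. In (b), it is a row of $x$ or a column of $y$ with two allowed positions. The matrix $x$ has bits $\xi_1,\ldots,\xi_\rho$ with states $0,1$. Every switch has four bits with states $\pm1$, called its \emph{copies}, two in $x$ and two in $y$.

For each $p\in I_j$, $j\geq1$, the matrix $y$ also has a \emph{segment} with three states, described by 0-1 vectors $o_p,t_p^+,t_p^-$. In (b) it is a column with three allowed positions. In (a) it consists of three rows with indices $h_p,a_p^+,a_p^-$. The state $o_p$ uses their three diagonal positions. The state $t_p^\pm$ uses
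\[
(h_p,a_p^\pm),\qquad(a_p^\pm,h_{p'}),\qquad(a_p^\mp,a_p^\mp),
\]
where $p'$ follows $p$ in a fixed cyclic order of $I_j$. In both cases $t_p^+-t_p^-$ is orthogonal to $t_p^++t_p^-$ and to $o_p$. Pad $x$ with $O(\rho P)$ rows, each allowed only its diagonal position, so that both matrices have the same order $n=\Theta(P^4)$.

Before perturbation all costs are zero except for the following \emph{penalties}, each equal to $1/2$. In $c$ and $d$ we penalize every position not allowed above. In $Q$ we penalize
\begin{itemize}
\item a copy in $x$ and a copy in $y$ of the same switch being in different states;
\item the position $(h_p,a_p^\pm)$ in (a), or the state $t_p^\pm$ in (b), together with a copy of $p$ in $x$ being in state $\mp1$;
\item in (b) only, for $p\in I_j$ and $j\geq 1$, the state $o_p$ together with $\xi_j=1$, and the states $t_p^\pm$ together with $\xi_j=0$.
\end{itemize}
Each of these events is detected by the product of one entry of $x$ and one entry of $y$.

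Add $n^{-3}(G,g,g')$ to $(Q,c,d)$, where all entries of $G,g,g'$ are independent standard Gaussians conditioned to have absolute value at most $\ln n$. The instance is $O(n^3)$-smooth. Call a solution \emph{legal} if it incurs no penalty. The noise changes $f$ by $o(1)$, so an improving sequence that starts at a legal solution visits only legal solutions.

\medskip\noindent\emph{Setting the switches.}
Give all copies of each switch $p$ the state $z_p$. For $\xi,\eta\in\{0,1\}^\rho$ consider
\begin{equation}\label{eq:param}
x=x^0+\sum_{i=1}^\rho\xi_iu_i,\qquad y=y^0+\sum_{j=1}^\rho\eta_jv_j,\qquad v_j=\sum_{p\in I_j}(t_p^{z_p}-o_p).
\end{equation}
Here $u_i$ is state 1 minus state 0 of the bit $\xi_i$, and $(x^0,y^0)$ is the solution with switch states $z$, all $\xi_i=0$ and all segments in the states $o_p$. On these solutions the noise $x^TGy+g^Tx+g'^Ty$ is a biaffine function of $(\xi,\eta)$. The coefficients of $\xi_i\eta_j$, $\xi_i$ and $\eta_j$ are
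\[
\beta_{ij}=u_i^TGv_j,\qquad\alpha_i=u_i^T(Gy^0+g),\qquad\alpha'_j=(G^Tx^0+g')^Tv_j .
\]
Put $\delta=2^{-\rho^2}$, so that the coefficients of $\delta\widetilde H$ have absolute value at most 1 for large $\rho$. We claim that with probability $1-o(1)$ some $z$ brings all of $\beta_{ij},\alpha_i,\alpha'_j$ within $O(2^{-\sqrt P})$ of the corresponding coefficients of $\delta\widetilde H$. The conditioning on the size of the noise changes probabilities by $o(1)$, so we prove the claim for unconditioned Gaussians. We use the fact that their projections on orthogonal vectors are independent.

First fix $j\geq1$. We can write
\[
(\beta_{ij})_{i\leq\rho}=b_j+\sum_{p\in I_j}z_p\omega_p,\qquad\omega_p=\bigl(u_i^TG(t_p^+-t_p^-)/2\bigr)_{i\leq\rho},
\]
where $b_j$ does not depend on $z$. By the orthogonality noted above, the entries of the $\omega_p$ are independent of each other and of $b_j$. They have variance 6 in (a) and 1 in (b), and $\E|b_j|^2=O(\rho P)$. By Markov's inequality and Lemma~\ref{lem:sum}, suitable signs on $I_j$ exist with probability $1-O(\rho^{-2})$. Thus they exist for all $j\geq1$ with probability $1-o(1)$.

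These signs can be chosen using only the entries of $G$ that pair a bit $\xi_i$ with a segment. Condition on those entries, which we may assume to be at most $\ln n$ in absolute value, and fix the signs. The vectors $v_j$ and the numbers $\beta_{ij}$ are now fixed.

For $p\in I_0$, let $w_p$ and $w'_p$ be half the change in $x$ and in $y$ when $z_p$ goes from $-1$ to $1$. Then $x^0=\bar x+\sum_{p\in I_0}z_pw_p$ and $y^0=\bar y+\sum_{p\in I_0}z_pw'_p$, where $\bar x$ is orthogonal to every $w_p$ and $\bar y$ to every $w'_p$. Hence
\[
(\alpha,\alpha')=b_0+\sum_{p\in I_0}z_p\omega_p,\qquad\omega_p=\bigl((u_i^TGw'_p)_{i\leq\rho},\ (w_p^TGv_j)_{j\leq\rho}\bigr).
\]
The matrices $u_i\otimes w'_p$ and $w_p\otimes v_j$ are pairwise orthogonal, vanish on the conditioned entries, and are orthogonal to all $u_i\otimes\bar y$ and $\bar x\otimes v_j$. So the entries of these $\omega_p$ are centered Gaussians, independent of each other and of $b_0$. Their variances lie between 1 and $O(P)$ and do not depend on $p$. Each entry of $b_0$ has mean $O(\rho P\ln n)$ and variance $O(nP)$, so $\E|b_0|^2=O(\rho P^5)=o(|I_0|^{7/5})$. Scale the coordinates to unit variance and apply Markov's inequality and Lemma~\ref{lem:sum}, with $|I_0|$ vectors in dimension $2\rho$. This proves the claim.

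Fix $z$ as in the claim. On legal solutions of the form \eqref{eq:param}, the function $n^3f$ equals a constant plus $\delta\widetilde H(\xi,\eta)$, up to an error $O(\rho^22^{-\sqrt P})=o(\delta)$. Since every flip changes $H$ by at least 1, the error cannot affect which flips are improving.

\medskip\noindent\emph{The runs.}
In (a), start with switch states $z$ and with $(\xi,\eta)$ at the starting point of Lemma~\ref{lem:hard}. While one of $x,y$ is fixed, no copy in the other can change legally. So the switches never move. On the indices of the segments of $I_j$, the unpenalized positions form a digraph whose only cycle other than a loop passes through all $h_p$ and $a_p^{z_p}$. Thus the legal solutions with switch states $z$ are exactly those in \eqref{eq:param}. Each step of the alternating algorithm is a sequence of at most $r$ flips that decrease $H$, and the algorithm stops only at a local minimum of $H$. It therefore takes $2^{\Omega(r)}$ steps.

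In (b), the legal solutions with switch states $z$ are those in \eqref{eq:param} with $\xi=\eta$, and $\widetilde H(\xi,\xi)=H(\xi)$. In a legal solution each of $x,y$ determines the other. Start with $\xi=\eta$ at the starting point of Lemma~\ref{lem:hard}. After a change in one column of $y$, no choice of $x$ is legal: either a forbidden position is used, or two copies disagree, or a segment disagrees with its switch or with the other segments of its set $I_j$. Likewise, a change in one row of $x$ can be completed legally only if it flips some $\xi_i$, and the optimal $y$ is then the one with $\eta=\xi$. So the improving optimized swaps are exactly the flips that decrease $H$, and $2^{\Omega(r)}$ of them are needed to reach a local optimum.

Since $n=\Theta(r^{80})$, the theorem follows.
\end{proof}

\end{document}
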